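\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\let\eps=\varepsilon
\DeclareMathOperator{\KS}{\mathrm{C}}
\DeclareMathOperator{\KA}{\mathrm{KA}}
\DeclareMathOperator{\Dim}{\mathrm{Dim}}
\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\ccnd}{\mskip 1mu\|\mskip 1mu}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Conditional finite-state dimensions\\ for on-line and asynchronous oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional finite-state dimension measures how unpredictable a bit sequence remains for a finite automaton with an oracle. Nandakumar, Pulari and S gave two equivalent definitions, and Shen extended the list to five: block entropy, gambling, automatic complexity, superadditive complexity measures and a priori complexity. These results assume that the oracle is read in lockstep with the sequence and that an arbitrarily large constant look-ahead is available.

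We remove both assumptions. Suitably extended, the five definitions are equivalent for each fixed look-ahead, including zero. They are also equivalent when the oracle is explored by any fixed number of one-way or two-way heads, provided that the time is linear and that the gambler may divide her capital between different head movements. Neither proviso can be dropped.

We also characterize normality for all measures whose conditional probabilities are bounded away from $0$ and $1$. Finally, we find exactly the oracles for which conditional normality, in the original sense, keeps the capital of every deterministic finite-state gambler bounded. This gives answers to the three questions asked by Shen.
\end{abstract}

\section{Introduction}

\subsection{Dimension with a synchronous oracle}

A gambler with finite memory bets on the successive bits of $\alpha=a_1a_2\ldots$ at fair odds. Schnorr and Stimm~\cite{ss} proved that she can become arbitrarily rich exactly when $\alpha$ is not normal. On a normal sequence her capital either stops changing or decays exponentially. One minus the best exponential growth rate is the \emph{finite-state dimension} of $\alpha$~\cite{dllm}, or its \emph{strong} dimension if the rate must be achieved on all long prefixes and not just on infinitely many. Both numbers can be expressed through compression and through block entropy; this goes back to Ziv and Lempel~\cite{zl}, and a full account is given in~\cite{ks}.

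Now give the gambler a second sequence $\beta=b_1b_2\ldots$\,. (In coding theory, side information of this kind was considered by Ziv~\cite{ziv}.) Nandakumar, Pulari and S~\cite{nps} let her choose a constant $c$ and read $\beta$ up to $b_{i+c}$ before betting on $a_i$. They proved that the resulting dimensions $\dim(\alpha\cnd\beta)$ and $\Dim(\alpha\cnd\beta)$ are conditional block entropy rates. Shen~\cite{shen} added three more characterizations. His theorem on the equivalence of five definitions is the result we extend.

\subsection{Other ways to use an oracle}

\subsubsection{No look-ahead}

Suppose that $b_{i+1}$ becomes known only after the bet on $a_i$. Then ordinary conditional entropy is the wrong quantity: if $\alpha$ is random and $b_{i+1}=a_i$, its rate is zero, although the oracle is useless. Shen asks whether this situation has a reasonable notion of normality. For random processes the right quantity is known to be Kramer's causally conditioned entropy~\cite{kramer}, whose gambling interpretation is due to Permuter, Kim and Weissman~\cite{pkw}. For unrestricted algorithms there is the on-line complexity of Chernov, Shen, Vereshchagin and Vovk~\cite{csvv}. We borrow from both theories.

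\subsubsection{Moving heads}

Suppose instead that $\beta$ is a copy of $\alpha$ with occasional insertions and deletions. The useful part of $\beta$ drifts away, and one would like to follow it with a separate head. Becher, Carton and Heiber~\cite{bch} use deterministic automata with such a head to define finite-state independence. Gamblers and compressors whose extra heads read $\alpha$ itself are studied in~\cite{hlll,nlutz}. We will see that the five definitions agree for moving heads, but only if the gambler can keep several accounts with different head positions. Without an oracle this freedom does not help against normal sequences, as shown by Bienvenu, Cifuentes and Gimbert~\cite{bcg}.

\subsubsection{Other measures and slow gains}

Two more questions in~\cite{shen} concern non-uniform measures and a ``strict'' normality that excludes even slow growth of the capital. Finite-state dimension for Bernoulli measures was studied by Lutz~\cite{lutz}, and finite-state selection for Markov measures by Carton~\cite{carton}. The on-line setting lets us dispense with independence and stationarity: we simply announce the current odds through the oracle. (With look-ahead this would not work, since future odds may disclose the current bit.) As for strict normality, the main problem is to tell when it differs from the ordinary one, that is, for which oracles the Schnorr--Stimm theorem survives.

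\subsection{What follows}

Section~\ref{sec:def} gives the five definitions in a model that covers all these kinds of access, and then states the results. The proofs are in Section~\ref{sec:proof}. Superadditivity, finite families of codes and periodic redistribution of capital are tools taken from~\cite{ks,shen}. To use them here we count strings against an adaptive opponent, weaken superadditivity so that it tolerates many head trajectories, and replace block codes by arithmetic codes that can be decoded on-line.

\section{Formal definitions}\label{sec:def}

\subsection{Access to the oracle}

Fix finite alphabets $Y$ and $\Gamma$ and an integer $d\ge0$. The oracle has two parts: a \emph{stream} $\beta=b_1b_2\ldots$ over $Y$, whose letter $b_i$ is shown just before the bet on $a_i$, and a \emph{table} $\gamma\colon\mathbb Z^d\to\Gamma$, explored by a head. Either part can be removed by taking a one-letter alphabet. We write $\omega=(\alpha,\beta,\gamma)$. Logarithms are binary.

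A \emph{position} $p=(i,v)$ says that $i$ bits have been played and the head is at~$v$. The initial position is $0$. The \emph{view} of radius $c$ from $p$ is the restriction of $\gamma(v+\cdot)$ to $[-c,c]^d$. We put $\omega^p=(a_{i+1}a_{i+2}\ldots,\ b_{i+1}b_{i+2}\ldots,\ \gamma(v+\cdot))$.

Fix also a finite set $S\subset\{0,1\}\times\mathbb Z^d$ of \emph{moves}. Each step adds a move to the position. Moves with first coordinate $1$ are \emph{betting moves}; we assume there is at least one. Let $S_n$ be the set of sums of $n$ moves, and let $R$ be the largest max-norm of a head displacement in one move. Here are the main examples.
\begin{itemize}
\item \emph{On-line access}: there is no table, $d=0$ and $S=\{1\}$. For a fixed look-ahead $c$ we use the stream $b_{1+c}b_{2+c}\ldots$\,.
\item \emph{Synchronous access}, as in~\cite{nps,shen}: there is no stream, $d=1$ and $S=\{(1,1)\}$. The radius of view plays the role of look-ahead.
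\item \emph{A one-way head}: $d=1$ and $S=\{(1,0),(0,1)\}$. Adding the move $(0,-1)$ makes it two-way.
\item \emph{Several heads} on a tape $x$: take $\gamma(v_1,\ldots,v_d)=(x_{v_1},\ldots,x_{v_d})$.
\end{itemize}

A \emph{cost} is a function $F_n(p,\omega)\in[0,\infty]$ defined for $n\ge1$ and $p=(i,v)\in S_n$. We require that, for some constant $c$, it depends only on $n$, $p$, the strings $A=a_1\ldots a_i$ and $B=b_1\ldots b_i$, and the view of radius $Rn+c$ from the origin. So we also write $F_n(p;A\cnd B,\gamma)$. For fixed $\omega$ and $r\ge1$ let
\[
F^r(N)=\min\{F_n((N,v),\omega)\colon n\le rN,\ (N,v)\in S_n\}.
\]
A \emph{scale} is a sequence of reals $L_N$ with $\liminf L_N/N>0$; by default $L_N=N$. A class of costs defines the \emph{dimension} and the \emph{strong dimension}
\begin{equation}\label{eq:dim}
\inf_F\,\liminf_N\frac{F^r(N)}{L_N}\qquad\text{and}\qquad\inf_F\,\limsup_N\frac{F^r(N)}{L_N}.
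\end{equation}
The equivalence will hold for each $r$, so one may also take the infimum over~$r$. If $|S|=1$, then $r$ is irrelevant.

Finally, an \emph{opponent} is a rule $\tau$ that chooses each $b_t$ as a function of $a_1\ldots a_{t-1}$. It turns a bit string $A$ into a string $\tau(A)$ of the same length.

\subsection{Block frequencies}

Fix a block size $k$ and let $m=\lfloor n/k\rfloor$. A \emph{chain} for $(n,p)$ is a sequence of positions $0=p_0,p_1,\ldots,p_m$ with $p_j-p_{j-1}\in S_k$ and $p-p_m\in S_{n-mk}$. Let $A_j$ and $B_j$ be the pieces of $\alpha$ and $\beta$ played between $p_{j-1}$ and $p_j$. The \emph{context} $Z_j$ consists of $p_j-p_{j-1}$ and the view of radius $(R+1)k$ from $p_{j-1}$. There are finitely many possible contexts $z$, and each determines the length $\ell(z)\le k$ of the pieces.

A uniformly chosen $j\in\{1,\ldots,m\}$ gives random variables $\mathcal A,\mathcal B,\mathcal Z$. The entropy of the chain is
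\[
H=\sum_z\Pr[\mathcal Z=z]\sum_{t=1}^{\ell(z)}H\bigl(\mathcal A[t]\bigm|\mathcal A[1..t-1],\ \mathcal B[1..t],\ \mathcal Z=z\bigr).
\]
Without a stream this is just $H(\mathcal A\cnd\mathcal Z)$. Let $E_{k,n}(p,\omega)$ be the minimum of $mH$ over all chains (zero if $m=0$). The block dimensions are given by~\eqref{eq:dim} with $E_k$ in place of $F$ and $\lim_k$ in place of $\inf_F$.

\subsection{Finite-state gamblers and a priori complexity}

A \emph{process} has finitely many states and a constant radius of view. In each step it chooses a move and a new state at random, with rational probabilities that depend on its state and its view. If this is a betting move, it then receives the next stream letter $b$, emits a bit $a$ with rational probabilities that depend on the state and on $b$, and updates the state as a function of the state, $a$ and~$b$.

Let $m_{q,n}(p;A\cnd B,\gamma)$ be the probability that the process, started in state $q$, is at position $p$ after $n$ steps and has emitted $A$. Its \emph{a priori complexity} is the cost $\KA_n=-\log\max_q m_{q,n}$.

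A \emph{gambler} is a process with a chosen initial state $q$, and her cost is $-\log m_{q,n}$. Here probabilities are read as shares of money. The first choice in a step divides an account into smaller ones, each with its own state and head. The second choice is a bet. So $2^im_{q,n}$ is the money held at position $(i,v)$ after $n$ steps. The gambler is \emph{deterministic} if the first choice is never random. She then has a single account and is a finite-state gambler in the usual sense.

\subsection{Automatic complexity}

A \emph{step label} consists of a view of some fixed radius, a move, and, for a betting move, a pair $(a,b)\in\{0,1\}\times Y$. Consider a finite directed graph $D$ in which every edge carries a step label or $\eps$, and also a description bit or $\eps$. A bit string $X$ \emph{describes} $(n,p;A\cnd B,\gamma)$ if some path in $D$, with arbitrary endpoints, carries the description bits $X$ and $n$ step labels such that
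\begin{itemize}
\item the moves lead from $0$ to $p$;
\item each view is the actual view in $\gamma$ before the corresponding move;
\item the pairs $(a,b)$ spell $A$ and $B$.
\end{itemize}
We call $D$ a \emph{description mode} if there is a constant $C$ such that, for all $n,p,\gamma,X$ and every opponent $\tau$, the string $X$ describes $(n,p;A\cnd\tau(A),\gamma)$ for at most $C$ strings $A$. The \emph{automatic complexity} $\KS_D$ is the minimal length of a description.

\subsection{Superadditive complexity measures}

A cost $K$ is a \emph{superadditive complexity measure} if it has two properties. First,
\begin{equation}\label{eq:super}
2^{-K_{n+n'}(p,\omega)}\le\sum_{p'\in S_n,\ p-p'\in S_{n'}}2^{-K_n(p',\omega)}\,2^{-K_{n'}(p-p',\,\omega^{p'})}.
\end{equation}
Second, there is a constant $C$ such that for all $n,p,\gamma$, all $t\ge0$ and all opponents~$\tau$,
\begin{equation}\label{eq:cal}
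\#\{A\colon K_n(p;A\cnd\tau(A),\gamma)\le t\}\le C2^t.
\end{equation}

\begin{remark}
For $|S|=1$ the sum has one term, and \eqref{eq:super} is ordinary superadditivity. In~\cite{shen} the bound \eqref{eq:cal} is required for each fixed $B$. Opponents are what excludes look-ahead: only two strings $A$ satisfy $a_t=b_{t+1}$ throughout a fixed $B$, but all strings do so against the opponent who copies the last bit.
\end{remark}

\subsection{Main results}

\begin{theorem}\label{th:main}
Fix the alphabets and the set of moves $S$. For every $\omega$, every scale and every $r\ge1$, the limits over $k$ exist and the five definitions give the same dimension and the same strong dimension. If $|S|=1$, deterministic gamblers suffice. Moreover, the following bounds hold uniformly in $n$, $p$ and $\omega$.
\begin{enumerate}
\item[\textup{(a)}] For every superadditive complexity measure $K$ there is $C$ such that $E_{k,n}\le K_n+Cn(\log k)/k$ for all $k\ge C$.
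\item[\textup{(b)}] For every $k\ge2$ there are a gambler and a description mode whose costs are at most $E_{k,n}+Cn(\log k)/k+O_k(1)$, where $C$ depends only on $S$.
\end{enumerate}
\end{theorem}

For synchronous access our deterministic gamblers are those of~\cite{nps,shen}. So in this case we recover their dimensions and Shen's equivalence, with the minor difference that all our definitions may see some neighboring cells. For on-line access with look-ahead $c$ we get dimensions $\dim_c(\alpha\cnd\beta)$ and $\Dim_c(\alpha\cnd\beta)$. By the gambling definition, their infima over $c$ are $\dim(\alpha\cnd\beta)$ and $\Dim(\alpha\cnd\beta)$. \emph{On-line normality} is the condition $\dim_0(\alpha\cnd\beta)=1$.

The next statement shows that $\dim_c$ carries more information than its infimum, and that our two conventions for moving heads are needed.

\begin{proposition}
\textup{(a)} For every non-increasing $f\colon\{0,1,2,\ldots\}\to[0,1]$ there are bit sequences with $\dim_c(\alpha\cnd\beta)=\Dim_c(\alpha\cnd\beta)=f(c)$ for all $c$.

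\textup{(b)} For a one-way head there are $\alpha$ and a binary table such that the strong dimension is $0$ for $r\ge3$, while every deterministic gambler has cost at least $N-o(N)$ for every $r$.

\textup{(c)} For a one-way head the block and gambling definitions are not equivalent if $rN$ is replaced by any time bound $t(N)$ with $t(N)/N\to\infty$.
\end{proposition}

Now let $\mu$ be a probability measure on bit sequences. Put $L_N=-\log\mu(a_1\ldots a_N)$, and let $\pi_i$ be the conditional probability of $1$ after $a_1\ldots a_{i-1}$. Say that $\mu$ is \emph{non-degenerate along $\alpha$} if the numbers $L_N$ are finite and form a scale, and all $\pi_i$ lie in $\{0,1\}\cup[\delta,1-\delta]$ for some $\delta>0$. This holds for every $\alpha$ if the conditional probabilities of $\mu$ are bounded away from $0$ and $1$.

Let $\beta^{(j)}$ be the stream with letters $(b_i,\lfloor2^j\pi_i\rfloor)$. Define $\dim^\mu(\alpha\ccnd\beta)$ as the infimum over $j$ of the on-line dimensions with stream $\beta^{(j)}$ and scale $L_N$. Theorem~\ref{th:main} provides five equivalent definitions of this number. The corresponding normality has a simple description by frequencies.

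\begin{theorem}\label{th:measure}
Let $\mu$ be non-degenerate along $\alpha$. Then $\dim^\mu(\alpha\ccnd\beta)\le1$. Equality holds if and only if, for all $j,t\ge0$ and all strings $U,V$ of lengths $t$ and $t+1$,
\begin{equation}\label{eq:freq}
\sum_i(a_i-\pi_i)=o(N),
\end{equation}
where the sum is over $t<i\le N$ with $\alpha[i-t..i-1]=U$ and $\beta^{(j)}[i-t..i]=V$.
\end{theorem}

For the last result we return to the setting of~\cite{nps,shen}: the uniform measure and deterministic gamblers with arbitrary constant look-ahead. There $\alpha$ is \emph{normal given $\beta$} if $\dim(\alpha\cnd\beta)=1$. Call it \emph{strictly normal given $\beta$} if each of these gamblers has bounded capital. A \emph{selection rule} is a finite automaton with the same access that decides whether to select $a_i$ before seeing it. Say that $\beta$ has a \emph{rare event} if, for some regular language $\mathcal L$, the set $\{i\colon b_1\ldots b_i\in\mathcal L\}$ is infinite and has lower density zero.

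\begin{theorem}\label{th:strict}
\textup{(a)} A sequence is strictly normal given $\beta$ if and only if every selection rule extracts from it a finite or a normal sequence.

\textup{(b)} Normality given $\beta$ coincides with strict normality given $\beta$ if and only if $\beta$ has no rare events. In that case, on a sequence that is normal given $\beta$, the capital of every deterministic gambler is eventually constant or tends to zero exponentially fast.
\end{theorem}

For example, the characteristic sequence of the squares has a rare event, while normal sequences and uniformly recurrent sequences have none (Remark~\ref{rem:rare}). A constant oracle gives the theorems of Agafonov~\cite{agafonov} and of Schnorr and Stimm.

\section{Proofs}\label{sec:proof}

\subsection{Preliminary observations}

Order the moves, and call a word of moves \emph{sorted} if it is non-decreasing. The number $W_k$ of sorted words of length $k$ is at most $(k+1)^{|S|}$, and $W_k=1$ if $|S|=1$. Moves commute, so for $j\le k$ every element of $S_j$ is the sum of the first $j$ moves of such a word. In particular $|S_k|\le W_k$. Thus steering the head costs only $O(\log k)$ bits per block.

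A \emph{forecast} of length $\ell$ assigns a distribution of $a_t$ to every $a_1\ldots a_{t-1}$ and $b_1\ldots b_t$, for $t\le\ell$. We write $P(A\ccnd B)$ for the product of the probabilities it gives to the bits of $A$. The average logarithmic loss is minimized by the true conditional distributions, so for every chain
\begin{equation}\label{eq:gibbs}
mH=\min_{(P_z)}\ \sum_{j=1}^m-\log P_{Z_j}(A_j\ccnd B_j),
\end{equation}
where one forecast $P_z$ of length $\ell(z)$ is chosen for each context $z$.

To \emph{round} a forecast of length at most $k$, replace each probability $x$ of the bit $1$ by $(\lfloor4kx\rfloor+1)/(4k+2)$. Each of $x$ and $1-x$ keeps at least the fraction $1-1/(2k+1)$ of its value, so $P(A\ccnd B)$ keeps at least half of its value. There are finitely many rounded forecasts, and they satisfy $P(A\ccnd B)\ge(4k+2)^{-k}$.

\subsection{From complexities to block frequencies}

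\begin{lemma}\label{lem:super}
Automatic complexities and a priori complexities are superadditive complexity measures.
\end{lemma}

\begin{proof}
Cut an optimal path in a description mode after its $n$th step label. This divides the description in two, and shows that a single term of the sum in~\eqref{eq:super} already bounds the left-hand side. There are fewer than $2^{t+1}$ descriptions of length at most $t$, which gives~\eqref{eq:cal}.

For a process, condition on the position and the state after $n$ steps:
\[
m_{q,n+n'}(p,\omega)\le\sum_{p'}m_{q,n}(p',\omega)\max_{q'}m_{q',n'}(p-p',\omega^{p'}).
\]
This gives~\eqref{eq:super}. If the process runs against $\tau$, the numbers $m_{q,n}(p;A\cnd\tau(A),\gamma)$ for different $A$ are probabilities of disjoint events. So for each $q$ at most $2^t$ of them reach $2^{-t}$, and \eqref{eq:cal} holds with $C$ equal to the number of states.
\end{proof}

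Let $K$ be a superadditive complexity measure. For large $k$, a context $z$ contains all the information about the final position and the table that $K_k$ uses, so we may write $K_k(z;A\cnd B)$. This function sees all of $B$ at once. Nevertheless, an on-line forecast does almost as well.

\begin{lemma}\label{lem:dual}
For all large $k$ and every context $z$ there is a forecast $P_z$ such that
\[
-\log P_z(A\ccnd B)\le K_k(z;A\cnd B)+\log(2Ck+1)
\]
for all $A,B$ of length $\ell(z)$. Here $C$ is the constant from~\eqref{eq:cal}.
\end{lemma}

\begin{proof}
Put $\Phi(A,B)=2^{-K_k(z;A\cnd B)}$ for strings of length $\ell(z)$. For shorter strings of equal length put
\[
\Phi(A,B)=\max_b\bigl(\Phi(A0,Bb)+\Phi(A1,Bb)\bigr).
\]
Let $\tau$ be the opponent who always picks a maximizing $b$. Then $\Phi(\eps,\eps)$ is the sum of $2^{-K_k(z;A\cnd\tau(A))}$ over all $A$. For $t=1,\ldots,k$, the strings with cost in $[t-1,t)$ contribute at most $2C$, by~\eqref{eq:cal}. The others contribute at most $2^{\ell(z)-k}\le1$. Hence $\Phi(\eps,\eps)\le2Ck+1$.

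After $A$ and $Bb$, let $P_z$ give the bit $a$ a probability proportional to $\Phi(Aa,Bb)$, or $1/2$ if both values vanish. Then $\Phi(Aa,Bb)$ is at most this probability times $\Phi(A,B)$. By induction, $\Phi(A,B)\le\Phi(\eps,\eps)P_z(A\ccnd B)$.
\end{proof}

Now apply~\eqref{eq:super} repeatedly, and bound the factor for the incomplete block by~$1$:
\[
2^{-K_n(p,\omega)}\le\sum_{\text{chains}}\ \prod_{j=1}^m2^{-K_k(Z_j;A_j\cnd B_j)}.
\]
There are at most $W_k^m$ chains, so one of them has $\sum_jK_k(Z_j;A_j\cnd B_j)\le K_n+m\log W_k$. By Lemma~\ref{lem:dual} and~\eqref{eq:gibbs},
\[
E_{k,n}\le K_n+m\log W_k+m\log(2Ck+1).
\]
This is part~(a) of Theorem~\ref{th:main}.

\subsection{From block frequencies to descriptions and gamblers}

Fix $k$. A \emph{book} assigns a rounded forecast to each context. The number $J$ of books is finite. Given $n,p,\omega$, take an optimal chain. By~\eqref{eq:gibbs} and rounding, some book has total loss at most $E_{k,n}+m$ on this chain. We also have $m+1$ sorted words that lead through the chain and reach $p$ at step $n$. The machines we construct must not depend on these choices. Both have radius of view $(R+1)k$.

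\emph{The description mode.} For each book we build a decoder that works in blocks of $k$ steps. At the start of a block it reads three things from the description:
\begin{itemize}
\item the number of a sorted word, in a field of fixed length $O(\log k)$;
\item an integer $t\le\lceil k\log(4k+2)\rceil$, in another such field;
\item the $t$ binary digits of a number $x\in[0,1)$ that is a multiple of $2^{-t}$.
\end{itemize}
The word and the view at the first step determine the context $z$. The decoder performs the moves of the word and keeps a half-open interval containing $x$, initially $[0,1)$. At a betting move it receives the stream letter and divides the interval in the proportion prescribed by $P_z$. It emits the bit whose part contains $x$ and keeps that part.

This takes finite memory. Let $D$ be the disjoint union of the transition graphs of these decoders. The starting vertex, the description, the table and the opponent determine the first $n$ steps. So $D$ is a description mode, with the number of vertices as its constant.

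For given $z$ and $B$, the numbers $x$ that produce $A$ fill a half-open interval of length $P_z(A\ccnd B)$. It contains a multiple of $2^{-t}$ for $t=\lceil-\log P_z(A\ccnd B)\rceil$. With the right book and the right words, the complete blocks therefore need $E_{k,n}+O(m\log k)$ description bits. The incomplete block needs $O_k(1)$ bits.

\emph{The gambler.} At the start of each block she chooses a sorted word uniformly, records the context, and then follows the word. She joins the blocks into groups of $g=\lceil\log J\rceil$ and remembers everything that has happened in the current group. The \emph{weight} of a book is the product of the probabilities it has given to the bits of this group so far. Her bet is the weighted average of the bets of all books. This is a finite-state strategy with rational probabilities, and it is deterministic if $|S|=1$.

She chooses the right words with probability at least $W_k^{-m-1}$. Given these choices, the product of her probabilities for the correct bits of a group telescopes to the average of the final weights. This is at least $1/J$ times the weight of the right book. So her cost is at most
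\[
(m+1)\log W_k+\Bigl(\frac{m+1}{g}+1\Bigr)\log J+(E_{k,n}+m)+k\log(4k+2),
\]
which proves part~(b).

It remains to pass to the limit. Since $n\le rN=O(L_N)$, the errors in (a) and (b) change the limits in~\eqref{eq:dim} by $O((\log k)/k)$. Let $e_k=\liminf_NE_k^r(N)/L_N$. By~(a), $\limsup_ke_k$ is at most the superadditive dimension. By Lemma~\ref{lem:super}, the latter is at most the automatic and the a priori dimensions. The a priori dimension is at most the gambling one, because $\KA_n\le-\log m_{q,n}$. By~(b), the automatic and the gambling dimensions are at most $\liminf_ke_k$. So all these numbers are equal. The same argument works with $\limsup_N$, and Theorem~\ref{th:main} is proved.

\subsection{Non-uniform measures}

Let us prove Theorem~\ref{th:measure}. For $|\theta|\le1/2$, consider staking the share $\pi_i+\theta\pi_i(1-\pi_i)$ on the bit $1$. The share placed on the actual bit is then its conditional $\mu$-probability times $1+\theta(a_i-\pi_i)$. For any $\eta>0$ and large $j$, a rational bet that depends only on $\lfloor2^j\pi_i\rfloor$ achieves this up to a factor $e^{-\eta}$. Indeed, the values $\pi_i=0$ and $\pi_i=1$ are recognized exactly, and otherwise both shares are at least $\delta/2$.

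Use the parameter $\theta$ at the moments that occur in~\eqref{eq:freq}, and the parameter $0$ at all others. (A finer stream determines the coarser ones, so $j$ may be increased.) Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, this gambler has cost at most
\[
L_N-(\theta\Sigma_N-\theta^2N-\eta N)\log e,
\]
where $\Sigma_N$ is the sum in~\eqref{eq:freq}. Taking $\theta=0$ and $\eta\to0$ gives $\dim^\mu\le1$. If \eqref{eq:freq} fails, then $\pm\Sigma_N\ge\rho N$ infinitely often, for some sign and some $\rho\in(0,1]$. With $\theta=\pm\rho/2$ and $\eta=\rho^2/8$ the cost is infinitely often at most $L_N-\rho^2N/8$. As $L_N\le N\log(1/\delta)$, we get $\dim^\mu<1$.

Conversely, assume~\eqref{eq:freq}. Put $\lambda(x,a)=-a\log x-(1-a)\log(1-x)$. This function is affine in $a$, and $\lambda(x,\pi)\ge h(\pi)$, where $h$ is the binary entropy. Note first that
\[
L_N-\sum_{i\le N}h(\pi_i)=\sum_{i\le N}(a_i-\pi_i)\psi(\pi_i),
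\]
where $\psi(\pi)=\log((1-\pi)/\pi)$ on $[\delta,1-\delta]$ and $\psi(0)=\psi(1)=0$. The function $\psi$ is a uniform limit of functions of $\lfloor2^j\pi\rfloor$. So the right-hand side is $o(N)$, by~\eqref{eq:freq} with $t=0$.

Let $K$ be a superadditive complexity measure for the stream $\beta^{(j)}$. In the on-line setting there is only one context. Lemma~\ref{lem:dual} gives a rounded forecast $P$ of length $k$ with $-\log P\le K_k+O(\log k)$. Apply superadditivity to each of the $k$ placements of the block boundaries, and add the results:
\[
kK_N\ge\sum_{i=1}^{N-k+1}-\log P\bigl(\alpha[i..i+k-1]\ccnd\beta^{(j)}[i..i+k-1]\bigr)-O(N\log k).
\]
Up to $O_k(1)$, this sum equals $\sum_{t<k}\sum_{t<i\le N}\lambda(x_{t,i},a_i)$, where $x_{t,i}\in(0,1)$ depends only on $\alpha[i-t..i-1]$ and $\beta^{(j)}[i-t..i]$. By~\eqref{eq:freq}, replacing the second argument $a_i$ by $\pi_i$ changes it by $o(N)$. After that each term is at least $h(\pi_i)$. Thus $K_N\ge L_N-o(N)-O(N(\log k)/k)$ for every large $k$, and $\dim^\mu\ge1$. This completes the proof.

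\begin{remark}
Condition~\eqref{eq:freq} is a finite-context version of Dawid's test for probability forecasts~\cite{dawid}. For a Bernoulli measure or an irreducible Markov chain, with no oracle, it says that every limit point of the block frequencies has the prescribed transition probabilities. This is the usual requirement that the frequencies converge to the stationary probabilities.
\end{remark}

\subsection{Strict normality}

Suppose that a selection rule selects $n$ of the first $N$ bits, and that $n/2+s$ of them are ones. Staking the share $x\in(0,1)$ on $1$ at these moments adds
\begin{equation}\label{eq:gain}
\frac n2\log\bigl(4x(1-x)\bigr)+s\log\frac x{1-x}
\end{equation}
to the logarithm of the capital. The first logarithm is negative for $x\ne1/2$ and is of second order in $x-1/2$, while the second is of first order. Taking $x$ close to $1/2$, we see two things. Strict normality implies $s=o(n)$ whenever $n\to\infty$. Ordinary normality implies $s=o(N)$.

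Conversely, suppose that $s=o(n)$ for all infinite selections. The visits of a gambler to one state form a selection. If she visits a state with an uneven bet infinitely often, its contribution~\eqref{eq:gain} is $-\Omega(n)$ (for $x\in\{0,1\}$ she is ruined). The other states contribute at most a constant, so her capital is bounded. Also, a rule can be refined to keep only those selected bits that follow a given block in the selected sequence. By induction on the block length, all infinite selections are normal if all of them have $s=o(n)$. This proves Theorem~\ref{th:strict}(a).

\emph{An oracle with a rare event.} Let $I$ be the corresponding infinite set of lower density zero. Choose $N_1<N_2<\ldots$ so that $t_j=|I\cap[1,N_j]|$ satisfies $1\le t_j\le2^{-j}N_j$, and so that the $2t_j$ elements of $I$ following $N_j$ lie below $N_{j+1}$. Mark these elements, for all $j$. For $N_j<N\le N_{j+1}$ at most $3t_j$ numbers up to $N$ are marked, so the marked set has density zero.

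A random sequence is almost surely normal given $\beta$, since there are countably many gamblers. Take such a sequence and put zeros in the marked places. The limit block entropies do not change, so it remains normal given $\beta$. But the rule that selects $I$ infinitely often has at least two thirds of zeros. Hence the sequence is not strictly normal.

\emph{An oracle without rare events.} Let $\alpha$ be normal given $\beta$. We may write a gambler with look-ahead $c$ as
\[
q_{i+1}=\Delta(q_i,a_i,y_i),\qquad y_i=b_{i+c+1},
\]
where the state $q_i$ determines the bet on $a_i$; the first letters of $\beta$ are built into $q_1$. Let $q$ be a state that is visited infinitely often. It suffices to show that its visits have positive lower density. Indeed, then $s=o(N)=o(n)$, and an uneven bet in $q$ contributes $-\Omega(N)$.

For a word $w$ over $Y$, let $Q_w$ be the set of pairs of states joined by a run along $w$, for some choice of the bits $a_i$. Let $T_w$ be the set of states from which some run along $w$ meets $q$, endpoints included. We have $T_{ww'}=T_w\cup Q_w^{-1}(T_{w'})$. So $\varphi(w)=(Q_w,T_w)$ is a morphism onto a finite monoid.

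Choose a tail $y'$ of $y=y_1y_2\ldots$ such that every value of $\varphi$ on its non-empty factors occurs arbitrarily far in it. Let $u$ be a factor of $y'$ that contains non-empty factors with all these values. Call a word \emph{full} if it has a non-empty factor with value $\varphi(u)$. The next lemma is an instance of the classical stability property of finite monoids.

\begin{lemma}\label{lem:full}
If $w$ is full and $ww'$ is a factor of $y'$, then $T_{ww'}=T_w$.
\end{lemma}

\begin{proof}
The word $w$ has a factor with value $\varphi(u)$, and $u$ has a factor with value $\varphi(ww')$. So $\varphi(w)=x\,\varphi(w)\varphi(w')z$ for some $x,z$ in the monoid. Choose $n\ge1$ such that $f=(\varphi(w')z)^n$ is idempotent. Iterating, we get $\varphi(w)=x^n\varphi(w)f$, whence $\varphi(w)f=\varphi(w)$. Thus $\varphi(w)=\varphi(ww'w'')$ for some word $w''$, and $T_w\subset T_{ww'}\subset T_{ww'w''}=T_w$.
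\end{proof}

The actual run always returns to $q$. By the lemma, $q_i\in T_w$ whenever a full factor $w$ of $y'$ starts at $y_i$. Let
\[
V_t=\{i\colon q_i\in T_{y_i\ldots y_{i+t-1}}\},
\]
so that $V_0$ is the set of visits to $q$.

Cut $y'$ from left to right into shortest full words. There are infinitely many cuts, and the prefixes of $\beta$ that end at a cut are recognized by a finite automaton. Since there are no rare events, the cuts have lower density $\rho>0$. At most $N/L+1$ of the pieces starting before $N$ are longer than $L$. Therefore $V_L$ has positive lower density for $L>1/\rho$.

Now we descend from $V_L$ to $V_0$. For $i\in V_t\setminus V_0$ there is a bit $e_i$, determined by $q_i$ and $y_i\ldots y_{i+t-1}$, such that $a_i=e_i$ implies $i+1\in V_{t-1}$. The moments $i\in V_t\setminus V_0$ with a given value of $e_i$ are chosen by a selection rule with a larger look-ahead. By normality, $a_i=e_i$ at half of these moments, up to $o(N)$. Since also $V_0\subset V_{t-1}$, we obtain
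\[
|V_t\cap[1,N]|\le3\,|V_{t-1}\cap[1,N]|+o(N).
\]
So $V_0$ has positive lower density, and Theorem~\ref{th:strict} is proved.

\begin{remark}\label{rem:rare}
If every factor of $\beta$ has positive lower frequency, then $\beta$ has no rare events. To see this, apply Lemma~\ref{lem:full} to an automaton that ignores $\alpha$. Since $u$ is full, a state $q$ that is visited infinitely often is met during every occurrence of $u$ in $y'$.
\end{remark}

\subsection{Examples}

It remains to prove the Proposition. The three constructions are random and succeed almost surely. There are countably many gamblers, so we may consider them one at a time. The decoders below are deterministic, and therefore are description modes.

\emph{(a) Dependence on the look-ahead.} Cut the positive integers into intervals of lengths $1,2,3,\ldots$\,. Give each interval a type in $\{0,1,\ldots,\infty\}$ so that, for every $c$, the places of type greater than $c$ have density $f(c)$. (Independent random types with $\Pr[\text{type}>c]=f(c)$ will do.) Fix the types and let $\beta$ be random. Put $a_i=b_{i+t}$ if $i$ has type $t$ and $i+t$ lies in the same interval. Otherwise let $a_i$ be a fresh random bit.

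A decoder with look-ahead $c$ can be told, for each block of $k$ bits, either to copy the oracle with a shift $t\le c$ or to take the block from the description. It needs $f(c)N+O_c(N/k)+o(N)$ bits, so $\Dim_c\le f(c)$.

At a place of type greater than $c$, the bit $a_i$ is fair and independent of $a_1\ldots a_{i-1}$ and $b_1\ldots b_{i+c}$. For a deterministic gambler, the product of her doubled winning shares at these places is a non-negative martingale, and hence is bounded. Her other shares are at most $1$. So her cost is at least $f(c)N-o(N)$, and $\dim_c\ge f(c)$.

\emph{(b) One account is not enough.} Let $\gamma$ be random, and let $d_j=(-1)^j\lfloor2^{0.9j}\rfloor$. Put
\[
a_x=\gamma(x+d_j)\qquad\text{for }\ 2^j+2|d_j|\le x<2^{j+1}-2|d_j|,
\]
and let the other bits of $\alpha$ be fresh. The copied cells increase with $x$. Consider a decoder with the instructions ``copy $k$ cells'', ``skip a cell'', ``emit $0$'' and ``emit~$1$''. It produces $N$ bits in $2N+o(N)$ steps from $N/k+o(N)$ instructions. So the strong dimension is $0$.

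Now take a deterministic gambler and include her view in her state. In each step she reads one new bit, from $\alpha$ or from $\gamma$ according to the state. On independent fair bits her states would form a finite Markov chain. Call a position $(i,v)$ at time $n=i+v$ \emph{free} if none of the next $\ell_n=\lceil n^{0.8}\rceil$ bits of $\alpha$ was copied from the next $\ell_n$ unread cells of $\gamma$. From a fixed free position and a fixed state, the next $\ell_n$ steps follow the Markov chain. With probability $1-O(n^{-3})$ they have three properties:
\begin{enumerate}
\item the capital never exceeds $n^3$ times its starting value;
\item the last state lies in a closed communicating class;
\item if the first state lies in such a class, then for all $t\le\ell_n$ the change of $v-i$ in $t$ steps is within $\sqrt n$ of $\kappa t$, where $\kappa$ is the mean drift of the class.
\end{enumerate}
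The first is the maximal inequality for non-negative martingales. The second fails with exponentially small probability. The third follows from Azuma's inequality, since a centered additive functional of a finite irreducible chain is a martingale with bounded increments, up to $O(1)$. There are $O(n)$ positions and states for each $n$. By the Borel--Cantelli lemma, the three properties hold for all free positions and all states once $n$ is large.

At a late position that is not free, some $x$ from the $j$th interval satisfies $x=i+O(\ell_n)$ and $x+d_j=v+O(\ell_n)$. Hence
\[
2^{j+1}<n<2^{j+2}\qquad\text{and}\qquad v-i=d_j+O(2^{0.8j}).
\]
Call this a \emph{$j$-contact}. Positions at times that are large powers of two are free, so the actual run enters a closed class and stays there. Let $\kappa$ be its drift.

Suppose that the run has $j$-contacts for infinitely many $j$, and let $j<j'$ be consecutive large indices of this kind. Let $n$ be the time of the last $j$-contact and $n'$ the time of the first $j'$-contact. Between them all positions are free, and this stretch splits into $O(2^{0.2j'})$ pieces to which property~3 applies. Therefore
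\[
d_{j'}-d_j=\kappa(n'-n)+O(2^{0.8j'}).
\]
The left-hand side has sign $(-1)^{j'}$ and absolute value $\Theta(2^{0.9j'})$. So $\kappa\ne0$, and its sign fixes the parity of $j'$. Then all large indices have the same parity, which gives $j'\ge j+2$ and $n'-n\ge2^{j'}$. This contradicts the displayed equation.

So all late positions of the run are free. By property~1, the logarithm of the capital at time $n$ is at most $O(n^{0.2}\log n)$. For $n\le rN$ this is $o(N)$, as required.

\emph{(c) Superlinear time.} Let $\alpha$ and a binary table $\gamma$ be independent and random, and let $k\ge2$. Build a chain as follows. If the scanned cell equals the next bit of $\alpha$, make one betting move and $k-1$ head moves. Otherwise make $k$ head moves. This plays $N$ bits in $(2+o(1))kN$ steps, which is below $t(N)$ for large $N$. Each context determines its piece of $\alpha$, so the block dimension is $0$.

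On the other hand, let $u_N$ be the probability that the first $N$ bits emitted by a given gambler are $a_1\ldots a_N$, at whatever time. Then $2^Nu_N$ is a non-negative supermartingale, and hence is bounded. Her cost is at least $-\log u_N\ge N-O(1)$, so the gambling dimension is $1$.

\section*{Final remarks}

\textbf{Questions.} Several natural problems remain.
\begin{itemize}
\item The proof of Theorem~\ref{th:main} uses the fact that a head can reach only polynomially many cells in $k$ steps. Which of the equivalences survive when the table is written on a tree?
\item For strict normality we have only the gambling and selection characterizations. Is there a natural one in terms of descriptions, valid for all oracles?
\item What should replace Theorem~\ref{th:measure} when the conditional probabilities come arbitrarily close to $0$ or $1$?
\end{itemize}

\end{document}
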